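# Random Knapsack Games in Expected Polynomial Time, and a Tight Isolation Lemma for Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Beier and Vöcking showed that the 0/1 knapsack problem with adversarial weights and random profits can be solved exactly in expected polynomial time. We study what happens when an opponent makes some of the packing decisions. The resulting knapsack game is PSPACE-complete. For independent non-negative profits with mean at most $\mu$ and density at most $\phi$, we solve it exactly in expected time $O(\mu\phi n^5)$ on a real RAM. This is the bound they obtained for one player.

The general explanation for results of this kind is the isolation lemma, and we determine its counterpart for two players. Suppose that $n$ items are accepted or rejected in order, and that the payoff is the accepted profit plus an arbitrary offset depending on the play. For some $M=n^{O(\log n/\log\log n)}$, independent uniform profits from $\{1,\dots,M\}$ make the optimal play unique with high probability. The exponent is optimal up to a constant factor, for every distribution of the profits. Thus the polynomial range that suffices for one player does not suffice for two. The games in this lower bound use offsets, and their turn order depends on the history.

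**Keywords:** knapsack problem, two-player games, smoothed analysis, isolation lemma

## 1 Introduction

The *knapsack game* has $n$ items with weights $w_i$ and profits $p_i$, and a capacity $c$. Each item belongs to one of two players, Max and Min. The items are considered in order, and the owner of each decides whether it is packed. Max receives the total packed profit if the packed weight is at most $c$, and $-\infty$ otherwise. Min wants this payoff to be small.

If Max owns all items, this is the 0/1 knapsack problem. In general, it models a planner who must guarantee a profit while some decisions are made by others. With profits equal to weights it contains the subset-sum game, so it is PSPACE-complete [16; 7, Lemma 2]. Pseudo-polynomial algorithms are known for games of this type [6].

For one player, the effect of random profits is well understood. Beier and Vöcking [4] bounded the expected number of Pareto-optimal packings by $O(\mu\phi n^4)$, which gives expected running time $O(\mu\phi n^5)$. For profits in $[0,1]$, the time bound was later improved to $O(\phi n^3)$ [3]. Beier and Vöcking [5] also found a general explanation, a continuous version of the isolation lemma of Mulmuley, Vazirani and Vazirani [13]. In every binary optimization problem with a random linear objective, the best solution is likely to beat the second best by an inverse polynomial. Therefore $O(\log(n\phi))$ bits of each profit determine the optimum, and pseudo-polynomial algorithms become polynomial.

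These arguments use that an optimal solution stays optimal when one of its profits is raised. In a game this is false, since Min may then deviate. The same obstacle arises for mean-payoff games, where the value can have exponentially many breakpoints as a function of one payoff [11]. Smoothed polynomial bounds for those games were nevertheless proved recently [1, 11, 12]. There every edge of the game graph has its own random payoff. In the knapsack game, exponentially many positions share only $n$ random numbers.

We show that the algorithmic result of [4] survives the addition of an opponent, while its general explanation changes. Isolation in games requires $\Theta(\log^2 n/\log\log n)$ bits per profit.

### 1.1 Games and the Nemhauser/Ullmann algorithm

Let $f_i(t)$ be the value of the knapsack game on items $i,\dots,n$ with capacity $t$. It is the maximum or the minimum of $f_{i+1}(t)$ and $f_{i+1}(t-w_i)+p_i$, according to the owner of item $i$. The algorithm of Nemhauser and Ullmann [14] lists the steps of these functions. It extends to games by taking lower as well as upper envelopes, but we do not know whether the lists remain short. We will store only the points at which the optimal decision changes.

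For the general results we use the following model. A *selection game* is a complete binary tree of depth $n$ in which each inner node belongs to Max or to Min. At depth $i-1$, the owner of the current node chooses $x_i\in\{0,1\}$. The play $x$ has payoff
$$\beta(x)+\sum_i p_ix_i,$$
where the *offsets* $\beta(x)$ are arbitrary real numbers fixed before the profits are drawn. Constraints are expressed by offsets of large absolute value.

Let $V(\nu)$ be the minimax value of node $\nu$. The *margin* of an inner node is $y_\nu=V(\nu1)-V(\nu0)$. A play is *optimal* if each of its moves is optimal for the player who makes it. The *gap* $\Gamma$ is the smallest $|y_\nu|$ on any optimal play. The optimal play is unique exactly when $\Gamma>0$. For one player, $\Gamma$ is the difference between the best and the second best payoff.

**Lemma 1.** *If item $i$ is decided at $\nu$, then $y_\nu=p_i-\theta_\nu(p_{i+1},\dots,p_n)$ for some function $\theta_\nu$. Moreover, $|y_\nu(p)-y_\nu(p')|\le\|p-p'\|_1$.*

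*Proof.* The profits of earlier items cancel, and $p_i$ is paid in exactly one of the two subtrees. Raising a later profit by $\delta$ raises each of the two values by an amount in $[0,\delta]$. □

### 1.2 Our contribution

- *Knapsack games.* For independent non-negative profits with mean at most $\mu$ and density at most $\phi$, we solve the knapsack game in expected time $O(\mu\phi n^5)$. The result extends to games on acyclic graphs in which no item occurs twice on a path. See Section 2.

- *General games.* For independent profits in $[0,1]$ with density at most $\phi$, every selection game satisfies
$$\mathbf{Pr}[\Gamma\le\varepsilon]\le\varepsilon\,(n\phi)^{O(\log n/\log\log n)}.$$
For games whose offsets only forbid plays, this turns pseudo-polynomial algorithms into algorithms that are quasi-polynomial with high probability. See Section 3.

- *Lower bound.* For every distribution of the profits on $[0,1]^n$, there is a selection game in which $\Gamma\le n^{-\Omega(\log n/\log\log n)}$ with high probability. Hence the upper bound is tight, up to the constant in the exponent, whenever $\phi$ is polynomially bounded. See Section 4.

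The lower bound uses real offsets and a turn order that depends on the history. Neither feature can arise as an obstacle in the one-player isolation lemma, which holds with arbitrary offsets. We do not claim the lower bound for the knapsack game itself. Running times refer to a RAM that adds, subtracts, halves and compares reals in constant time.

**Ideas taken from elsewhere.** Lemma 3 is a discrete form of Banach's relation between level crossings and total variation [2]. The rounds in Section 3 are in the spirit of those used by Fenner, Gurjar and Thierauf [9] to isolate matchings. Section 4 uses Hadamard weighing designs [10], Maurey's sampling argument [15], the cut-and-choose principle, and disputes as in refereed games [8].

## 2 Knapsack games

Consider a directed acyclic graph with $N$ nodes. Each node $v$ other than a sink belongs to one of the players and is labelled with one of the $n$ items. It has two outgoing edges, leading to nodes $v_0$ and $v_1$, with arbitrary real weights $w_{v0}$ and $w_{v1}$. The second edge packs the item. No item occurs twice on a path.

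The players move a token to a sink. The payoff is the packed profit if the traversed weight is at most the capacity, and $-\infty$ otherwise. Let $f_v(t)$ be the value from node $v$ with capacity $t$. The knapsack game is the case of a path with $N=n+1$.

**Theorem 2.** *Suppose the profits are independent and non-negative, with mean at most $\mu$ and density at most $\phi$. After preprocessing in expected time $O(\mu\phi Nn^4)$, any value $f_v(t)$, and hence any optimal move, can be computed exactly in expected time $O(n^3+n^2\log(2\mu\phi))$.*

*Proof.* We work with the inverse functions $g_v(s)=\min\{t:f_v(t)\ge s\}$, which may be infinite. At a sink, $g_v(s)=0$ for $s\le0$ and $g_v(s)=\infty$ for $s>0$. At a node $v$ whose item has profit $p$, put
$$A(s)=g_{v_0}(s)+w_{v0},\qquad B(s)=g_{v_1}(s-p)+w_{v1}.$$
Then $g_v=\min(A,B)$ if Max owns $v$, and $g_v=\max(A,B)$ otherwise. By induction, $g_v$ is a non-decreasing, left-continuous step function. It changes value only at subset sums of the profits occurring at $v$ and below.

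*Tables.* Let $P_v$ be the total profit of the items that occur strictly below $v$. For $s\le P_v$, mark $s$ with $A$ if $A(s)\le B(s)$, and with $B$ otherwise. For $s>P_v$ we have $A(s)=\infty$, and we mark $s$ with $B$. The *table* of $v$ lists the maximal intervals with a common mark. Their finite endpoints are subset sums, so there are at most $2^n+1$ intervals.

Given the tables at $v$ and below, we evaluate $g_v(s)$ by walking to a sink. At each node, a binary search in the table tells us which edge attains the minimum or maximum. This takes time $O(n^2)$.

The walk also yields the *piece* of $s$. This is the interval $(a,b]$ of all arguments that lead through the same table entries and end on the same side of $0$ at the sink. The pieces partition the line, $g_v$ is constant on each of them, and their finite endpoints are subset sums.

*Construction.* We build the tables from the sinks upwards. On $(-\infty,0]$, both $A$ and $B$ are constant. The remaining range $(0,P_v]$ is handled by the following recursive procedure for an interval $I=(a,b]$.

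1. If $A(b)\le B(a)$, mark $I$ with $A$. If $B(b)<A(a)$, mark $I$ with $B$.
2. Otherwise, if at most two pieces of $A$ and at most two pieces of $B$ meet $I$, mark $I$ by comparing these pieces directly.
3. Otherwise, split $I$ into halves and recurse.

The first rule is correct by monotonicity. Each call needs $O(1)$ evaluations. Call $I$ *undecided* if the first rule does not apply to it.

**Lemma 3.** *Partition $(0,P_v]$ into $2^\ell$ intervals of equal length. For every $\ell$, the expected number of undecided intervals is at most $1+2n\mu\phi$.*

*Proof.* Fix all profits except $p$. Since the item of $v$ does not occur below $v$, this fixes the partition, the function $A$, and the function $\gamma=g_{v_1}+w_{v1}$. An undecided interval satisfies
$$\gamma(a-p)<A(b)\qquad\text{and}\qquad\gamma(b-p)\ge A(a).$$
Since $\gamma(0)$ is the minimum of $\gamma$, it has $A(b)>\gamma(0)$. At most one interval satisfies $A(a)\le\gamma(0)<A(b)$, so we may restrict attention to intervals with $A(a)>\gamma(0)$.

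For $y>\gamma(0)$, define $\alpha(y)=\sup\{s\le P_v:\gamma(s)<y\}$. This function is non-decreasing and takes values in $[0,P_v]$. The two inequalities above imply
$$a-\alpha(A(b))\;\le\;p\;\le\;b-\alpha(A(a)).$$
Thus $p$ must lie in a fixed range of length $(b-a)+\alpha(A(b))-\alpha(A(a))$. Summed over the intervals, these lengths telescope to at most $2P_v$. The conditional expectation is therefore at most $1+2\phi P_v$, and $\mathbf E[P_v]\le n\mu$. □

It remains to control the deep levels of the recursion. Let $P$ be the sum of all profits, and let $\Delta$ be the smallest difference between the profits of two distinct subsets. A union bound over the non-zero vectors in $\{0,\pm1\}^n$, taken up to sign, gives $\mathbf{Pr}[\Delta\le x]\le3^n\phi x$. Applying Markov's inequality to the event $P>2^{\ell/2}n\mu$, we obtain
$$\mathbf{Pr}[\Delta\le2^{-\ell}P]\le2^{-\ell/2}(1+3^nn\mu\phi).\tag{1}$$

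An interval that is split contains two subset sums in its interior. Hence at most $2^n$ intervals are split at level $\ell$, and none is split unless $\Delta\le2^{-\ell}P$. We use Lemma 3 for $\ell\le8n$ and (1) for $\ell>8n$. Every non-negative distribution satisfies $\mu\phi\ge1/2$, so the expected number of calls is $O(\mu\phi n^2)$. Each table therefore takes expected time $O(\mu\phi n^4)$.

*Queries.* If $g_v(0)>t$, then $f_v(t)=-\infty$. Otherwise, start with $a=0$ and $b=2P$, and bisect while maintaining $g_v(a)\le t<g_v(b)$. Stop when the right end of the piece of $a$ equals the left end of the piece of $b$. This common point is $f_v(t)$. Both ends are subset sums in $[a,b)$, so they coincide once $b-a<\Delta$. By (1), the expected number of bisections is $O(n+\log(2\mu\phi))$. This completes the proof of Theorem 2. □

## 3 General games

In this section we consider arbitrary selection games. Logarithms are to base 2.

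### 3.1 Analysis

**Theorem 4.** *Suppose the profits are independent, take values in $[0,1]$, and have density at most $\phi$. Then, for every selection game and every $\varepsilon>0$,*
$$\mathbf{Pr}[\Gamma\le\varepsilon]\le\varepsilon\,(n\phi)^{O(\log n/\log\log n)}.$$

*Proof.* We reveal the digits of the profits in rounds. Each round reduces the logarithm of the number of possible optimal plays by a factor of about $\log n$.

First replace each density $f$ by $(nf+1)/(n+1)$. The original probability of any event is at most $(1+1/n)^n\le e$ times its new probability. The new densities lie between $1/(n+1)$ and $\phi$. Consequently, a profit conditioned to lie in an interval of length $x$ has density at most $\psi/x$, where $\psi=(n+1)\phi$.

Put $R=\lceil8n^3\psi\rceil$ and $\gamma=\log(4n)\ge2$. For each $j\ge0$, partition $[0,1]^n$ into cubes of side $R^{-j}$, and let $C_j$ be the cube that contains $p$. Let $X_j$ be the set of plays that are optimal for at least one point of $C_j$. Then $X_{j+1}\subseteq X_j$ and $|X_0|\le2^n$.

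**Lemma 5.** *For all $z>0$, $\;\mathbf{Pr}\big[|X_{j+1}|\ge z\mid C_j\big]\le|X_j|\,z^{-\gamma}$.*

*Proof.* We may assume $z>1$. Call a node *close* if $|y_\nu(p)|\le nR^{-j-1}$.

Consider the tree formed by the plays in $X_{j+1}$. At a node where it branches, the margin is non-negative at one point of $C_{j+1}$ and non-positive at another. By Lemma 1, the node is close. A binary tree with at least $z$ leaves has a path with at least $k=\lceil\log z\rceil$ branching nodes. So $|X_{j+1}|\ge z$ implies that some play in $X_j$ has $k$ close nodes.

Condition on $C_j$, and fix a play in $X_j$ and $k$ of its nodes. Expose the profits in the order $p_n,p_{n-1},\dots,p_1$. By Lemma 1, the node deciding item $i$ is close only if $p_i$ falls into an interval of length $2nR^{-j-1}$ determined by the profits already exposed. This has conditional probability at most $2n\psi/R$. A union bound over the plays and the sets of nodes gives probability at most
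$$|X_j|\,(2n^2\psi/R)^k\le|X_j|\,2^{-\gamma k}\le|X_j|\,z^{-\gamma}.\qquad□$$

Integrating the tail bound yields
$$\mathbf E\big[|X_{j+1}|^{\gamma/2}\mid C_j\big]\le\int_0^\infty\min\{1,|X_j|/u^2\}\,du=2|X_j|^{1/2}.$$
By Jensen's inequality, for $0<\lambda\le1$,
$$\mathbf E\big[|X_{j+1}|^{\lambda}\mid C_j\big]\le(4|X_j|)^{\lambda/\gamma}.$$

Let $r=\lceil\log(n+2)/\log\gamma\rceil$, and define $m_j=\mathbf E\big[(4|X_j|)^{\gamma^{j-r}}\big]$ for $0\le j\le r$. Then $m_0\le2$ and $m_{j+1}\le4^{\gamma^{j+1-r}}m_j$. Since $\sum_{i\ge0}\gamma^{-i}\le2$, we get $m_r\le32$. That is, $\mathbf E[|X_r|]\le8$.

Finally, condition on $C_r$. Every optimal play belongs to $X_r$. By Lemma 1, each fixed node has $|y_\nu|\le\varepsilon$ with probability at most $2\varepsilon\psi R^r$. Under the original distribution, therefore,
$$\mathbf{Pr}[\Gamma\le\varepsilon]\le16e\,n\psi R^r\,\varepsilon.$$
As $R=O(n^4\phi)$ and $r=O(\log n/\log\log n)$, Theorem 4 follows. □

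### 3.2 Applications

**Corollary 6.** *If the profits are independent and uniform on $\{1,\dots,M\}$, then every selection game has a unique optimal play with probability at least $1-n^{O(\log n/\log\log n)}/M$.*

*Proof.* Divide all payoffs by $M$, and generate the profits by rounding uniform numbers from $[0,1]$ up to multiples of $1/M$. By Lemma 1, rounding changes each margin by at most $n/M$. Apply Theorem 4 with $\varepsilon=n/M$. □

**Corollary 7.** *Consider a class of selection games of finite value whose offsets lie in $\{0,-\infty,+\infty\}$. Suppose that, for integer profits, the value of any node can be computed in time polynomial in the input size and the largest profit. For random profits as in Theorem 4, the optimal play can then be found, with probability at least $1-\varepsilon$, in time polynomial in the input size, $1/\varepsilon$ and $(n\phi)^{\log n/\log\log n}$.*

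*Proof.* Replacing infinite offsets by $\pm(2n+1)$ preserves the optimal plays, so Theorem 4 applies. For $M=1,2,4,\dots$, round the profits to multiples of $1/M$, and compute an optimal play of the rounded game together with its margins. If all these margins exceed $n/M$ in absolute value, stop. By Lemma 1, the play is then optimal for the true profits. The procedure stops as soon as $\Gamma>2n/M$. □

## 4 Lower bound

We now show that the exponent in Theorem 4 and Corollary 6 has the right order.

**Theorem 8.** *There is a constant $\kappa>0$ such that the following holds for all large $n$, with $Q=n^{\kappa\log n/\log\log n}$.*

*(a) For every distribution of $p$ on $[0,1]^n$, there is a selection game with $\Gamma\le1/Q$ with probability $1-O(1/n)$.*

*(b) For every $M\le Q$ and every distribution of $p$ on $\{1,\dots,M\}^n$, there is a selection game that has more than one optimal play with probability $1-O(1/n)$.*

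The idea is to make the players reveal the profits of later items through their moves. Suppose all profits are known up to $\pm\sigma$. Then a move can be made to carry information reliably if the stakes are somewhat larger than $\sigma$. We use such moves to learn $K$ orthogonal signed sums of $K$ profits, each to within $\sigma K^{0.45}$. As this is less than $\sigma\sqrt K$, the individual profits become known more accurately than before. The difficulty is that checking a claim about a sum uses up the items in that sum.

### 4.1 Phases

We write moves as signs $s_i=2x_i-1$. Up to a factor of 2 and a term common to all plays, the payoff is then an offset plus $\sum p_is_i$.

We define games on subsets of the items, which are always played in increasing order, and we allow *forced* moves. At the very end, each forced move is implemented by giving its node to Max and assigning a very negative offset to the plays that deviate there.

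For a game $G$ and signs $\tau$ on a disjoint set of items, $G\oplus\tau$ denotes $G$ with these additional forced moves. The game $-G$ arises from $G$ by exchanging the players, reversing all signs and negating all offsets. For every $p$ we have $\mathrm{val}(-G)=-\mathrm{val}(G)$. The optimal plays of the two games correspond, with the same absolute margins.

The construction consists of *phases*. A phase has two parameters: a number $\sigma>0$ and a power of two $K$ with $\sqrt n\le K\le n$. It is played on $O(K\log n)$ *helper* items, followed by four *blocks* of $K$ items each.

The history supplies an estimate $z_i$ for each of these items, and we write $u=p-z$. The estimates are *accurate* if $|u_i|\le\sigma$ for all these items. Unless stated otherwise, a move of the phase comes with the offset $-z_is_i$, so that it pays $u_is_i$. The notation $\tilde O$ hides powers of $\log n$.

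**Lemma 9.** *There is a randomized construction of a phase with the following property. Fix $p$. With probability at least $1-2n^{-2}$, for all accurate estimates $z$ and all choices of continuation games $G(A,z')$ on the blocks $A$, every optimal play of the phase enters a game $\pm G(A,z')$ such that*
$$|p_i-z_i'|\le2\sigma K^{-0.01}\quad\text{for all }i\in A.$$
*On entering this game, all remaining items outside $A$ are forced.*

*Proof of Theorem 8, assuming Lemma 9.* Start with $z=0$ and $\sigma=1$. Let each continuation game be another phase, played on the items of the surviving block, with estimates $z'$ and parameter $2\sigma K^{-0.01}$. Always take $K$ as large as possible, and force any unused items.

In each phase, $K$ decreases by a factor $\Theta(\log n)$. So we can run $\Theta(\log n/\log\log n)$ phases before $K$ falls below $\sqrt n$. Each phase multiplies $\sigma$ by at most $n^{-0.004}$. For suitable $\kappa$, the final value $\sigma^*$ is less than $1/(2Q)$.

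In the last continuation game, Max decides one item $i$ and receives $(p_i-z_i)s_i$. All other moves are forced. In the original scaling, this decision has absolute margin $|p_i-z_i|$.

A phase is identified by the sequence of blocks that survived before it, and we make its random choices once for each such sequence. There are at most $n$ sequences. Thus, for every fixed $p$, with probability $1-O(1/n)$ all optimal plays reach the last decision with $|p_i-z_i|\le\sigma^*$. Averaging over $p$ gives a fixed game that satisfies (a).

For (b), divide the profits by $M$. In the last game, replace $z_i$ by the nearest multiple of $1/M$. This equals $p_i$ whenever $|p_i-z_i|\le\sigma^*$, so the last decision is a tie. □

### 4.2 Messages, averages and tests

From now on we fix one phase and assume that its estimates are accurate.

**Messages.** A player sends a message by making several consecutive moves on helpers. The rest of the game depends only on the content of the message. We use two kinds of messages.

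A *direct* message of $b$ bits uses $b$ helpers, one for each bit. It pays between $-b\sigma$ and $b\sigma$. We say that its *error* is $b\sigma$.

A *coded* message of $b\le K^{0.9}$ bits uses $K$ helpers, divided into $b$ groups of size at least $g=\lfloor K/b\rfloor$. Each bit is the product of the signs in one group. Each helper $i$ has an independent, uniformly shifted grid $\omega_i+4\sigma\mathbb Z$. Its move pays $(p_i-\tilde z_i)s_i$, where $\tilde z_i$ is the grid point nearest to $z_i$.

Put $\delta=6\sigma\ln n/g$, which is at most $\sigma/2$. A given group has no profit within $\delta$ of its grid with probability at most $e^{-g\delta/(2\sigma)}=n^{-3}$. We assume that every group of the phase has such a profit. This event does not depend on $z$, and it fails with probability at most $n^{-2}$.

For such a helper, the nearby grid point is within $3\sigma/2$ of $z_i$, so it is $\tilde z_i$. Hence $|p_i-\tilde z_i|\le\delta$. The most the sender can gain from the $K$ moves is $\sum_i|p_i-\tilde z_i|$. By reversing at most one cheap move per group, the sender can transmit any message while losing at most $2b\delta$ against this amount. So a coded message pays a constant, independent of its content, up to an error of
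$$2b\delta=\tilde O(\sigma b^2/K).$$

Suppose a part of the game follows a fixed schedule of senders, message lengths and helpers. By backward induction, its value then equals the value it would have with free messages, up to the sum of these constants and the sum of the errors. The constants are the same in all branches of that part. They never affect a comparison within it, and we omit them.

**Averages.** Let $G_0$ and $G_1$ be arbitrary games on the same remaining items of the phase, with values $V_0$ and $V_1$. In their *average*, Max announces a number $a$. Min then chooses between $G_0$ with offset $-a$ and $G_1$ with offset $+a$. With free messages, the value is $(V_0+V_1)/2$, attained at $a=(V_0-V_1)/2$.

Values are 1-Lipschitz in $p$ with respect to the $\ell_1$-norm. The best $a$ is therefore within $n\sigma$ of the best $a$ for the profit vector $z$, which is known when the game is constructed. So $O(\log n)$ bits suffice to announce $a$ with precision $\sigma/n$. By nesting, we can average $2^d$ games with $2d$ messages of $O(\log n)$ bits each. Every play enters one of these games.

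In particular, the average of $G$ and $-G$ has value zero up to the errors, whatever $G$ is. This lets us continue with $G$ without letting its value influence earlier decisions by more than those errors.

**Tests.** Suppose that between two and four blocks are still present. For each of them, let $a_1,\dots,a_K$ be either the rows of a Hadamard matrix or the unit vectors. Below, $u$ is restricted to the block under consideration.

Each block has a set of at most $2^b$ *hints*. A hint $h$ prescribes closed sets $Z_1(h),\dots,Z_K(h)\subseteq\mathbb R$, each of which meets $[-n\sigma,n\sigma]$. The hint is *true* if $\langle a_j,u\rangle\in Z_j(h)$ for all $j$. For an integer $q\ge1$, its *defect* is
$$d(h)=\max_{|W|\le q}\;\min\big\{\|e\|_1:\langle a_j,u+e\rangle\in Z_j(h)\text{ for all }j\in W\big\}.$$

**Lemma 10.** *Let $b+q\le K^{0.8}$. There is a game, using $O(K\log n)$ helpers, in which Max announces one hint for each block, one block is used up, and the play continues with $\pm G$. Here $G$ is any game on the remaining items, and it may depend on the hints and on the block used up. If every block has a true hint, then in every optimal play all announced hints have defect $\tilde O(\sigma(b+q)^2/K)$.*

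*Proof.* All messages are coded. The schedule is as follows.

1. Max announces the hints.
2. Min names a block, with hint $h$, and a set $W$ of at most $q$ indices.
3. Max announces numbers $\zeta_j\in Z_j(h)$ for $j\in W$.
4. Min announces numbers $y_j$, $j\in W$, such that $v=\sum_{j\in W}y_ja_j$ lies in $[-1,1]^K$.
5. The offset $-\sum_j y_j\zeta_j$ is paid. We write $v$ as the average of sign vectors $\tau_1,\dots,\tau_m$ on the named block, and play the average of the $2m$ games $G\oplus\tau_k$ and $(-G)\oplus\tau_k$.

First ignore all errors. Step 5 has value $\sum_jy_j(\langle a_j,u\rangle-\zeta_j)$. By linear programming duality, its minimum over $y$ is
$$-\min\{\|e\|_1:\langle a_j,u+e\rangle=\zeta_j\text{ for all }j\in W\}.$$
Thus the value after Step 1 is minus the largest defect of an announced hint.

Next we check that short messages suffice. By orthogonality of the $a_j$, we have $|y_j|\le1$. Choose $\zeta'_j\in Z_j(h)\cap[-n\sigma,n\sigma]$. The vector $e=\sum_{j\in W}(\zeta'_j-\langle a_j,u\rangle)\,a_j/\|a_j\|_2^2$ is feasible and has $\|e\|_1\le2n^2\sigma$. So we may restrict Max to $|\zeta_j|\le3n^2\sigma$.

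The players transmit $\zeta/\sigma$ and $y$ with precision $n^{-6}$. We round $v$ to a point of $[-1,1]^K$ whose coordinates are multiples of $2/m$, where $m=\Theta(n^6)$ is a power of two. The $i$-th sign of $\tau_k$ is then taken to be $+1$ exactly when $k\le m(1+v_i)/2$. These roundings change the value by at most $\sigma/n$.

There are $O(\log n)$ messages, each of $O(b+q\log n)$ bits. The total error is therefore $\tilde O(\sigma(b+q)^2/K)$. True hints have defect zero. So a choice of hints whose largest defect exceeds twice the total error is not optimal for Max. □

### 4.3 Construction of a phase

We now prove Lemma 9. Let $H$ be a $K\times K$ Hadamard matrix with rows $H_j$, so that $H^\top H=KI$. Put
$$S=\sigma\log^2n,\qquad L=\sigma K^{0.45}.$$
For each block and each row $j$, draw $\omega_j$ independently and uniformly from $[0,L)$. Define two grids
$$\mathcal L_j^0=\omega_j-\langle H_j,z\rangle+L\mathbb Z,\qquad\mathcal L_j^1=\mathcal L_j^0+L/2.$$
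The position of $\langle H_j,u\rangle$ relative to these grids depends on $p$ and $\omega_j$, but not on $z$. For $J\subseteq[K]$, let $\mathcal L_j^J$ be $\mathcal L_j^1$ if $j\in J$, and $\mathcal L_j^0$ otherwise.

We use the following parameters.

- $q=\lceil K^{0.55}\rceil$ and $k_1=32KS/L=\tilde O(K^{0.55})$.
- $D=\tilde O(\sigma K^{0.1})$ is the defect bound of Lemma 10 for this $q$ and for hints that are sets of at most $k_1$ rows. We may assume $D\ge3S$.
- $\ell=\lceil2(D/S)^2\ln(4K)\rceil=\tilde O(K^{0.2})$.
- $E$ is the set of vectors $(D/\ell)(e_1+\dots+e_\ell)$, where each summand is zero or a signed unit vector. Thus $\ln|E|=\tilde O(K^{0.2})$.
- $k_2=(16KD/L)\ln(2|E|)/q=\tilde O(K^{0.3})$ and $k_3=\lceil K^{0.48}\rceil$.

We assume that two events hold for all four blocks. Neither depends on $z$.

**(A)** For $x\in\{4S,2D\}$, at most $8Kx/L$ rows have $\langle H_j,u\rangle$ within distance $x$ of $\mathcal L_j^0\cup\mathcal L_j^1$.

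**(B)** For $e\in E$ and $|J|\le k_1+k_2$, let $\rho_j$ be $\langle H_j,u+e\rangle$ minus the midpoint of the cell of $\mathcal L_j^J$ that contains it. For all such $e$ and $J$, fewer than $k_3$ coordinates of $H^\top\rho/K$ exceed $\sigma K^{-0.01}$ in absolute value.

In (A), each row is counted independently with probability $4x/L$. By the Chernoff bound, (A) fails with probability $\exp(-K^{\Omega(1)})$.

For (B), fix $e$ and $J$. The $\rho_j$ are independent and uniform on $[-L/2,L/2]$. A signed sum of $k_3$ coordinates of $H^\top\rho/K$ is a linear form in $\rho$ whose coefficient vector has squared norm $k_3/K$. By Hoeffding's inequality, it exceeds $k_3\sigma K^{-0.01}$ with probability at most $\exp(-2k_3K^{0.08})\le\exp(-2K^{0.56})$. There are only $\exp(\tilde O(K^{0.55}))$ choices of $e$, $J$, coordinates and signs. Hence (B) also fails with probability $\exp(-K^{\Omega(1)})$.

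Together with the assumption on coded messages, the total failure probability is at most $2n^{-2}$. The phase has four steps, and the remaining steps always serve as the continuation game. We follow an arbitrary optimal play.

**Step 1: avoiding most grid points.** Apply Lemma 10 to the four blocks, with the rows of $H$ and the above $q$. A hint is a set $J$ of at most $k_1$ rows. It asserts that every $\langle H_j,u\rangle$ is at distance at least $4S$ from $\mathcal L_j^J$. By (A), the rows closer than $4S$ to $\mathcal L_j^0$ form a true hint. So three blocks survive, each with a hint $J$ of defect at most $D$.

Consider one of them. Call row $j$ *bad* for $e\in E$ if $\langle H_j,u+e\rangle$ is closer than $3S$ to $\mathcal L_j^J$.

**Lemma 11.** *Some $e\in E$ has at most $k_2$ bad rows.*

*Proof.* We first show that, for every $e^*$ with $\|e^*\|_1\le D$, there is $e\in E$ with $|\langle H_j,e-e^*\rangle|\le S$ for all $j$. Draw the $\ell$ summands of $e$ independently, each with expectation $e^*/D$. By Hoeffding's inequality, a given row violates the bound with probability at most $2\exp(-\ell S^2/(2D^2))\le1/(2K)$. So a suitable $e$ exists.

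Since $|\langle H_j,e\rangle|\le D$ for $e\in E$, every bad row has $\langle H_j,u\rangle$ within $2D$ of $\mathcal L_j^0\cup\mathcal L_j^1$. By (A), at most $16KD/L$ rows have this property.

Suppose that every $e\in E$ has more than $k_2$ bad rows. Draw $q$ rows independently and uniformly from those just counted. By the choice of $k_2$, the sample misses all bad rows of a given $e$ with probability at most $1/(2|E|)$. Hence some set $W$ of at most $q$ rows contains a bad row for every $e\in E$.

But the defect is at most $D$. So some $e^*$ with $\|e^*\|_1\le D$ puts all rows of $W$ at distance at least $4S$ from their grids. Its approximation $e\in E$ has no bad row in $W$, a contradiction. □

**Step 2: avoiding all grid points.** Apply Lemma 10 to the three blocks, with the rows of $H$ and with $1$ in place of $q$. A hint consists of a vector $e\in E$ and a set $J'$ of at most $k_2$ rows. Let $J^*$ be the symmetric difference of $J$ and $J'$. The hint asserts that every $\langle H_j,u+e\rangle$ is at distance at least $3S$ from $\mathcal L_j^{J^*}$.

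Lemma 11 supplies a true hint, with $J'$ the set of bad rows. Hints have $\tilde O(K^{0.3})$ bits, so the announced hints have defect $\tilde O(\sigma K^{-0.4})\le S$. Two blocks survive, and in both of them
$$\mathrm{dist}\big(\langle H_j,u+e\rangle,\;\mathcal L_j^{J^*}\big)\ge2S\quad\text{for all }j.\tag{2}$$

**Step 3: reading the sums.** This step uses direct messages only. It treats the $2K$ rows of the two blocks one after another. For row $j$, Max names a cell $[\xi,\xi+L]$ of $\mathcal L_j^{J^*}$ that meets $[-n\sigma-D,\,n\sigma+D]$. This takes $O(\log n)$ bits. Min then has three options.

- Min accepts. The play continues with the average of $G$ and $-G$, where $G$ is the rest of the game.
- Min disputes the lower end. The block is forced to the signs $H_j$, with an offset that makes it pay $\langle H_j,u+e\rangle-\xi$.
- Min disputes the upper end. The block is forced to $-H_j$, with an offset that makes it pay $\xi+L-\langle H_j,u+e\rangle$.

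After a dispute, the other remaining items are disposed of by the average of $F$ and $-F$, where $F$ forces all signs to $+1$.

All errors for one row sum to $O(\sigma\log n)=o(S)$. Up to this error, acceptance has value $0$. By (2), both disputes have value at least $2S$ if Max names the correct cell. If Max names a wrong cell, one of them has value at most $-2S$. Therefore Max names the correct cell and Min accepts. No block is used up, and the whole step takes $O(K\log n)$ helpers.

Let $c_j$ be the midpoint of the cell named for row $j$, and put $\hat u=H^\top c/K-e$. Then $u-\hat u=H^\top\rho/K$, where $\rho$ is the vector in (B) for $e$ and $J^*$. So fewer than $k_3$ coordinates of $\hat u$ are wrong by more than $\sigma K^{-0.01}$. We truncate the coordinates of $\hat u$ to $[-\sigma,\sigma]$, which does not increase any error.

**Step 4: correcting the exceptions.** Apply Lemma 10 to the two blocks, with the unit vectors and with $1$ in place of $q$. A hint replaces at most $k_3$ coordinates of $\hat u$ by multiples of $\sigma K^{-0.01}$ in $[-\sigma,\sigma]$. It asserts that the resulting vector $\hat u'$ satisfies $|u_i-\hat u_i'|\le\sigma K^{-0.01}$ for all $i$.

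A true hint exists by Step 3. Hints have $\tilde O(K^{0.48})$ bits, so the announced hints have defect $\tilde O(\sigma K^{-0.04})\le\sigma K^{-0.01}$. One block $A$ survives, and the play continues with $\pm G(A,z')$, where $z'=z+\hat u'$. On this block,
$$|p_i-z_i'|=|u_i-\hat u_i'|\le2\sigma K^{-0.01}.$$
This proves Lemma 9 and completes the proof of Theorem 8. □
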